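# On the Additive Loss of Influence Maximization under Bounded Outgoing Influence

Claude

*Autonomous unpublished manuscript*

**Abstract**—The matrix bound of Zhou, Zhang, Zang and Guo on Independent Cascade spread converges if the probabilities leaving each node sum to less than 1, and also if those entering each node do. We ask whether either condition makes influence maximization easier to approximate, and find that the answers are opposite. Let OPT be the best spread of $k$ seeds, let $\mu=\mathrm{OPT}/k$, and let every edge probability be at most a fixed $q<1$. Under the outgoing condition, a randomized polynomial-time algorithm attains spread $\mathrm{OPT}-k(\log_{1/q}\mu+3)$, so its approximation ratio tends to 1 as $\mu$ grows. When $1/q$ is an integer, this loss is optimal, including its leading constant: for large $\mu$, a loss of $k(\log_{1/q}\mu-6\log_{1/q}\log_{1/q}\mu)$ is NP-hard to achieve. Under the incoming condition, beating $1-1/e$ by a constant remains NP-hard for arbitrarily small $q$ and large $\mu$. Greedy selection can lose a constant fraction of OPT even under the outgoing condition.

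**Index Terms**—Influence maximization, independent cascade, upper bounds, concave relaxation, hardness of approximation.

## 1 Introduction

A viral marketing campaign pays a few users to adopt a product and relies on their contacts to pass it on. Kempe et al. [1] modeled the choice of these users as *influence maximization*: select $k$ seeds that maximize the expected number of activated nodes. Under the Independent Cascade (IC) model, greedy selection achieves the ratio $1-1/e-\epsilon$. On general networks, any better constant is NP-hard [1], [2].

Zhou et al. [3] accelerated greedy selection by bounding the spread with a power series in the matrix of propagation probabilities. Their algorithm UBLF uses the series to skip simulations, and their heuristic UBound ranks nodes by it. The series converges under either of two conditions [3, Eq. (13)]: every node *sends* total probability less than 1, or every node *receives* total probability less than 1. Their experiments use one weighting of each kind, with edge probabilities capped at 0.01. The two conditions are treated as interchangeable, and the target remains $1-1/e$.

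However, the standard hard instances satisfy neither condition. This raises the question, *how well can influence be maximized on the networks that satisfy these convergence conditions?*

Let OPT be the optimal spread, let $\mu=\mathrm{OPT}/k$, and let all edge probabilities be at most a fixed $q<1$. We make three **contributions**:

1) Under the outgoing condition, we bound OPT from both sides by a concave program. This gives a randomized polynomial-time algorithm that loses at most $\log_{1/q}\mu+3$ nodes per seed (Theorems 1 and 2). The guarantee $1-1/e$ allows a loss of $\mu/e$ nodes per seed.

2) When $1/q$ is an integer, we prove a matching hardness result (Theorem 3). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best worst-case loss per seed in polynomial time is therefore $(1+o(1))\log_{1/q}\mu$ as $\mu\to\infty$.

3) We show that the incoming condition leaves the threshold at $1-1/e$ (Theorem 4). We also show that under the outgoing condition, the ratios of UBLF and UBound do not tend to 1 (Proposition 3).

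Section 2 fixes the model. Section 3 derives the bounds, and Section 4 turns them into an algorithm. Section 5 proves the matching hardness. Section 6 discusses the incoming condition and greedy selection. Sections 7 and 8 contain related work and conclusions. Table 1 lists the main notation.

**TABLE 1. Main notation**

| Variable | Description |
|---|---|
| $N$, $k$ | number of nodes, number of seeds |
| $P=(p(u,v))$, $q$ | propagation matrix, cap on its entries |
| $\sigma(S)$ | spread of the seed set $S$ |
| OPT, $\mu$ | optimal spread, $\mathrm{OPT}/k$ |
| $S_t$ | nodes activated at step $t$ |
| $R_v$ | nodes with a live path to $v$ |
| $\mathbf 1_S$, $\mathbf 1$ | indicator row vector of $S$, all-ones column vector |
| $F$, $F^*$ | concave relaxation, its maximum |

## 2 Preliminaries

A network is a directed graph on a set $V$ of $N$ nodes, with a rational probability $p(u,v)$ on each edge. Non-edges have probability 0. In the IC model, each edge is independently *live* with its probability. Given seeds $S$, the set $S_t$ consists of the nodes at live distance $t$ from $S$. If $R_v$ is the set of nodes with a live path to $v$, including $v$, then

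$$\sigma(S)=\sum_{t\ge0}\mathbb E|S_t|=\sum_{v}\mathbb P(S\cap R_v\neq\varnothing).$$

This function is monotone and submodular [1]. Any node may be seeded. For $1\le k\le N$, put $\mathrm{OPT}=\max_{|S|\le k}\sigma(S)$, so that $\mu\ge1$.

A network has *cap* $q\in(0,1)$ if every $p(u,v)\le q$. The two conditions are

$$\textbf{(Out)}\quad \max_u\sum_v p(u,v)\le1,\qquad\qquad \textbf{(In)}\quad \max_v\sum_u p(u,v)\le 1.$$

The inequalities in [3] are strict. Our positive results allow equality, and our negative results hold with strict inequalities, by the following remark.

**Remark 1:** Multiplying every probability by $1-N^{-4}$ lowers each spread by at most $1/N$. Indeed, this amounts to deleting each live edge with probability $N^{-4}$, and the probability that any edge is deleted is at most $N^{-2}$.

## 3 Analysis on Bounds of OPT

### 3.1 Preparations

For $x\in\mathbb R_{\ge0}^V$ and $A\subseteq V$, write $x(A)=\sum_{u\in A}x_u$. We use the Poisson relaxation of coverage functions [4], [5]:

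$$F(x)=\sum_v\mathbb E\big[1-e^{-x(R_v)}\big],\qquad F^*=\max_{x\ge0,\ x(V)=k}F(x).$$

The function $F$ is concave and nondecreasing, with $F(0)=0$. The first preparation is standard.

**Proposition 1:** In every network, $(1-1/e)\,\mathrm{OPT}\le F^*\le\mathrm{OPT}$.

*Proof:* The first inequality follows from $F(\mathbf 1_S)\ge(1-1/e)\sigma(S)$. For the second, draw $k$ nodes independently from the distribution $x/k$. They miss a fixed set $A$ with probability

$$(1-x(A)/k)^k\le e^{-x(A)}.\tag{1}$$

Hence their expected spread is at least $F(x)$. □

The second preparation keeps the first $t$ terms of the series in [3] and replaces the rest by a value of $F$. Put

$$c_t=\frac{q^t}{-\ln(1-q^t)},\qquad\text{so that}\qquad 1-q^t\le c_t\le 1.$$

**Proposition 2:** In a network with cap $q$, every $S\subseteq V$ and integer $t\ge1$ satisfy

$$\sigma(S)\le\sum_{j=0}^{t-1}\mathbf 1_SP^j\mathbf 1+\frac{1}{c_t}F(\mathbf 1_SP^t).\tag{2}$$

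*Proof:* A node of $S_j$ is the end of a live simple path with $j$ edges that starts in $S$. A union bound gives $\mathbb E|S_j|\le \mathbf 1_SP^j\mathbf 1$, as in [3].

Reveal $S_0,\dots,S_t$ by examining only the edges that leave $S_0\cup\dots\cup S_{t-1}$. Every node at live distance at least $t$ is reached from $S_t$ through unexamined edges. The conditional expected number of these nodes is therefore at most $\sigma(S_t)$. It remains to bound $\mathbb E\,\sigma(S_t)$.

Fix $A\subseteq V$, and let $\Gamma$ be the set of simple paths with $t$ edges from $S$ to $A$. A path $\gamma\in\Gamma$ is live with probability $\pi_\gamma\le q^t$. By convexity, $-\ln(1-\pi_\gamma)\le\pi_\gamma/c_t$. Harris's inequality [6] states that decreasing events of independent edges are positively correlated. With $y=\mathbf 1_SP^t$, it gives

$$\mathbb P(S_t\cap A=\varnothing)\ge\mathbb P(\text{no path of }\Gamma\text{ is live})\ge\prod_{\gamma\in\Gamma}(1-\pi_\gamma)\ge e^{-y(A)/c_t}.$$

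Take $A$ to be an independent copy of $R_v$, and sum over $v$. We obtain

$$\mathbb E\,\sigma(S_t)\le F(y/c_t)\le F(y)/c_t,$$

where the last step uses concavity and $F(0)=0$. □

*Proposition 2 says that $F$ should be evaluated a few steps downstream of the seeds. Under (Out), moving downstream requires no additional budget.*

### 3.2 The bounds of OPT

**Theorem 1:** If a network satisfies (Out) and has cap $q$, then for every integer $t\ge1$,

$$F^*\le\mathrm{OPT}\le kt+F^*/c_t.\tag{3}$$

In particular,

$$\mathrm{OPT}-F^*\le k\,(\log_{1/q}\mu+2).\tag{4}$$

*Proof:* Apply Eq. (2) to an optimal set $S$. By (Out), $\mathbf 1_SP^j\mathbf 1\le k$ for every $j$. Hence the sum is at most $kt$, and $F(\mathbf 1_SP^t)\le F^*$. Together with Proposition 1, this proves Eq. (3).

Now take $t=\lfloor\log_{1/q}\mu\rfloor+1$, so that $q^t\,\mathrm{OPT}\le k$. Then

$$F^*\ge c_t\,\mathrm{OPT}-c_tkt\ge(1-q^t)\,\mathrm{OPT}-kt\ge\mathrm{OPT}-k(t+1).\qquad\square$$

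The outgoing weighting used in [3] has $q=0.01$. For it, $t=1$ gives $F^*\ge0.994\,(\mathrm{OPT}-k)$, which exceeds $(1-1/e)\,\mathrm{OPT}$ whenever $\mu\ge3$. Note that row sums at most $\rho<1$ force $\mu\le1/(1-\rho)$. Large values of $\mu$ thus require some row sums close to 1.

### 3.3 An example

For an integer $b\ge2$, a *tree of height $h$* means a complete $b$-ary tree with $h+1$ levels, directed away from its root, with probability $1/b$ on each edge. A node at height $j$ activates one node per level in expectation, so its spread within the tree is $j+1$.

**Example 1:** Take $k$ disjoint trees of height $D-1$, and let $S$ be their roots. Then $\mathrm{OPT}=kD$, and for $t<D$,

$$F(\mathbf 1_SP^t)=k(D-t)\,b^t\big(1-e^{-b^{-t}}\big).$$

At $t=0$ this is only $(1-1/e)\,\mathrm{OPT}$. Each step downstream gives up one node per seed, but divides the relative error of the relaxation by about $b$. The two effects balance near $t=\log_bD$. □

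## 4 The Relaxation Algorithm

We maximize $F$ using the reverse sampling of Borgs et al. [7]. Draw independent sets $A_1,\dots,A_\theta$, each distributed as $R_v$ for a uniformly random $v$, and define

$$\hat F(x)=\frac N\theta\sum_i\big(1-e^{-x(A_i)}\big),\qquad \hat\sigma(S)=\frac N\theta\,\big|\{i:S\cap A_i\ne\varnothing\}\big|.$$

**Algorithm 1: Relax and Round** (accuracy $\epsilon\in(0,1]$, failure probability $\eta$)

1. Draw $\theta=\lceil5(N/\epsilon)^2(N+\ln(1/\eta))\rceil$ sets.
2. Find $x\ge0$ with $x(V)=k$ that maximizes $\hat F$ within an additive $\epsilon/3$.
3. Start from $S=\varnothing$. For $j=1,\dots,k$, add a node $u$ that minimizes
$$\sum_{i:\ A_i\cap(S\cup\{u\})=\varnothing}\big(1-x(A_i)/k\big)^{k-j}.$$
4. Output $S$.

**Theorem 2:** Algorithm 1 runs in time polynomial in the input size, $1/\epsilon$ and $\ln(1/\eta)$. With probability at least $1-\eta$, it returns at most $k$ seeds with $\sigma(S)\ge F^*-\epsilon$. If the network satisfies (Out) and has cap $q$, this implies

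$$\sigma(S)\ge\max\big\{(1-1/e)\,\mathrm{OPT},\ \ \mathrm{OPT}-k(\log_{1/q}\mu+2)\big\}-\epsilon .$$

*Proof:* Along the segment between any two feasible vectors, parametrized by $[0,1]$, the second derivative of $\hat F$ lies in $[-Nk^2,0]$. The Frank–Wolfe method [8] therefore completes Step 2 in $O(Nk^2/\epsilon)$ iterations. Step 3 applies the method of conditional expectations to $k$ independent draws from $x/k$. By Eq. (1), it gives $\hat\sigma(S)\ge\hat F(x)$.

Fix a maximizer $x^*$ of $F$. Consider the inequality $\hat F(x^*)\ge F^*-\epsilon/3$, together with $\hat\sigma(U)\le\sigma(U)+\epsilon/3$ for each nonempty $U\subseteq V$. By Hoeffding's inequality, each of these $2^N$ statements fails with probability at most $\exp(-2\theta\epsilon^2/(9N^2))\le\eta e^{-N}$. When they all hold,

$$\sigma(S)\ge\hat F(x)-\epsilon/3\ge\hat F(x^*)-2\epsilon/3\ge F^*-\epsilon .$$

Proposition 1 and Theorem 1 give the last claim. □

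## 5 Analysis on Hardness

We now show that the loss $\log_{1/q}\mu$ is a property of the problem. Fix an integer $b\ge2$, and let $q=1/b$.

In Example 1, a seed at a root gains $L$ nodes over a seed $L$ levels lower. If the nodes at that lower level are each worth $D$, this gain disappears once other seeds activate them with probability $L/D$. We construct networks with $D=b^{L}\,\mathrm{poly}(L)$ in which avoiding such interference is NP-hard.

### 5.1 Preparations

We use Chan's theorem for the Hadamard predicate.

**Fact 1 ([9]):** Let $r\ge7$ be fixed with $r+1$ a power of 2, and let $\delta=2(r+1)2^{-r}$. Consider a list of $M$ Boolean constraints, with repetitions allowed. Each constraint involves at most $r$ variables and accepts at most $r+1$ of their assignments. It is NP-hard to distinguish between:

- **Yes:** some assignment satisfies at least $(1-\delta)M$ constraints;
- **No:** every assignment satisfies at most $\delta M$ constraints.

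Let variable $i$ occur in $d_i\ge1$ constraints, and put $\Delta=\sum_id_i\le rM$. Take $r$ large, and define the following constants, which do not depend on the instance:

$$L=\lfloor\log_b(1/\delta)\rfloor,\qquad D=128\cdot288\,L(r+1)r^3b^L,\qquad h=D/4-1,$$
$$W=2b^h,\qquad Q=288r^3W,\qquad K=(r+1)Qb^L.$$

They satisfy

$$6\le L\le r,\qquad \delta b^L\le1,\qquad DW=128LK.\tag{5}$$

The network has three kinds of parts.

**Ports.** A *port* is the root of its own tree of height $D-1$. Edges from outside enter this tree only at the port. A port has spread $D$, and the nodes below it have smaller spread.

**Constraint trees.** For each constraint $C$ and each assignment $a$ that it accepts, create $Q$ trees of height $L$ whose leaves are ports. Each constraint thus has at most $K$ ports. For a variable $i$ and $\beta\in\{0,1\}$, let $T_{i,\beta}$ consist of the ports of all pairs $(C,a)$ such that $C$ involves $i$ and $a_i\ne\beta$. Add fresh ports to $T_{i,\beta}$ until it has exactly $d_iK$ members.

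**Switches.** Variable $i$ has $d_i$ switches. A *switch* consists of $W$ fresh *shared* ports and $8W$ *switch trees* of height $h$, half labeled 0 and half labeled 1. Each leaf of a tree labeled $\beta$ has

- an edge of probability $1/(2W)$ to every shared port of its switch, and
- an edge of probability $p_i=1/(2d_iK)$ to every port of $T_{i,\beta}$.

The network is acyclic, has polynomial size, satisfies (Out), and has cap $1/b$.

Let $U$ be a set of nodes in the switch trees of one switch. Let $\nu(U)$, $\ell(U)$ and $s(U)$ be the expected numbers of switch-tree nodes, switch-tree leaves and shared ports that $U$ activates. Define its *surplus* by

$$\psi(U)=\nu(U)+D\,s(U)+\tfrac D2\,\ell(U)-D|U|.$$

This charges $D$ per seed and credits $D$ for each live edge from an active leaf into a set $T_{i,\beta}$. The maximum $\psi^*=\max_U\psi(U)$ is the same constant for all switches.

**Lemma 1:** We have $\psi(U)\le D\ell(U)/4$ for all $U$, and $\psi^*\ge DW/16$. Moreover, there is an integer $u^*\le4W$ such that, for either label, some maximizer of size $u^*$ uses only trees with that label.

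*Proof:* The expected number of active nodes per level does not decrease down a tree. Hence $\nu\le(h+1)\ell=D\ell/4$. Union bounds give $\ell\le|U|$ and $s\le\min\{\ell/2,W\}$. It follows that

$$\psi(U)\le D\ell(U)/4\qquad\text{and}\qquad\psi(U)\le DW-D|U|/4 .$$

Since $\psi(\varnothing)=0$, a maximizer has at most $4W$ nodes. Permuting the $8W$ trees preserves $\psi$, so the maximizer can be moved into the trees of either label.

For the lower bound, seed $W/2$ roots, and let $X$ count the active leaves. It is a sum of $W/2$ independent variables, each with mean 1 and range $[0,W/2]$. Thus $\mathbb EX^2\le W^2/2$, and

$$s=W\,\mathbb E\Big[1-\big(1-\tfrac1{2W}\big)^X\Big]\ge\frac{\mathbb EX}2-\frac{\mathbb EX^2}{8W}\ge\frac{3W}{16}.$$

Therefore $\psi\ge DW\big(\tfrac18+\tfrac3{16}+\tfrac14-\tfrac12\big)=DW/16$. □

*Lemma 1 makes it costly to leave a switch idle, while committing it to one label is free.*

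### 5.2 The gap between Yes and No instances

Set

$$M'=\lceil(1-\delta)M\rceil,\qquad k=QM'+u^*\Delta,\qquad B=Dk+\psi^*\Delta .$$

Add $k$ further ports with no incoming edges. Every single node has spread at most $2D$, so $D\le\mu\le2D$.

**Lemma 2:** In the Yes case, $\mathrm{OPT}\ge B+(L-2)QM$.

*Proof:* Choose an assignment $\alpha$ and $M'$ constraints that it satisfies. For each such $C$, seed the $Q$ roots belonging to $(C,\alpha|_C)$. In every switch of variable $i$, seed a maximizer of size $u^*$ with label $\alpha_i$. This uses $k$ seeds.

The ports of the seeded constraint trees lie in no $T_{i,\alpha_i}$. These roots therefore contribute $QM'(L+D)$, on nodes that the switch seeds cannot reach.

Let $X_i$ count the active leaves in the switches of $i$. For $w\in\bigcup_iT_{i,\alpha_i}$, put

$$y_w=\sum_{i:\ w\in T_{i,\alpha_i}}p_iX_i .$$

Given the $X_i$, the port $w$ is active with probability at least $1-e^{-y_w}\ge y_w-y_w^2/2$. Since $\sum_wy_w=\frac12\sum_iX_i$, the linear terms supply exactly the credit in $\psi$. Hence the switch seeds contribute at least

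$$\Delta(\psi^*+Du^*)-\frac D2\sum_w\mathbb E\,y_w^2 .$$

The variable $X_i$ has mean at most $4Wd_i$ and is a sum of independent terms in $[0,W/2]$. So $\mathbb EX_i^2\le16W^2d_i^2+2W^2d_i\le18W^2d_i^2$. Each $y_w$ has at most $r$ terms. By Cauchy–Schwarz and Eq. (5),

$$\frac D2\sum_w\mathbb E\,y_w^2\le\frac{Dr}2\sum_id_iK\,p_i^2\,\mathbb EX_i^2\le\frac{9rDW^2\Delta}{4K}=288\,LrW\Delta\le QM .$$

The total spread is thus at least $B+LQM'-QM$. Finally, $\delta L\le1$ gives $LM'\ge(L-1)M$. □

**Lemma 3:** In the No case, $\mathrm{OPT}\le B+2QM$.

*Proof:* Let $|S|\le k$, and let $S'$ consist of the seeds in switch trees. By submodularity,

$$\sigma(S)\le\sigma(S')+\sum_{u\in S\setminus S'}g(u),\qquad\text{where } g(u)=\sigma(S'\cup\{u\})-\sigma(S').\tag{6}$$

Call variable $i$ *set* if, for some $\beta$, the set $S'$ activates in expectation at least $d_iW/16$ leaves with label $\beta$ in the switches of $i$. Let $\alpha_i$ be such a label. For unset variables put $\alpha_i=0$, and let $\Delta_0$ be the sum of their $d_i$.

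We first bound $\sigma(S')$. The switches of an unset variable have fewer than $d_iW/8$ active leaves in expectation. By Lemma 1 and Eq. (5), their total surplus is at most

$$d_iDW/32\le d_i(\psi^*-DW/32)=d_i(\psi^*-4LK).$$

A union bound over the edges into the sets $T_{i,\beta}$ now gives

$$\sigma(S')\le D|S'|+\psi^*\Delta-4LK\Delta_0.\tag{7}$$

Next, let $i$ be set and let $w\in T_{i,\alpha_i}$. For each switch tree $\tau$ of $i$ with label $\alpha_i$, let $X_\tau$ count its active leaves. These counts are independent, and $p_iX_\tau\le1$. Using $e^{-z}\le1-z/2$ on $[0,1]$, the probability that $S'$ misses $w$ is at most

$$\prod_\tau\mathbb E\,e^{-p_iX_\tau}\le\exp\Big(-\frac{p_i}2\sum_\tau\mathbb EX_\tau\Big)\le e^{-W/(64K)}=e^{-2L/D}\le1-\frac LD.\tag{8}$$

We now bound the gains $g(u)$. A port, or a node below a port, has $g(u)\le D$. Every other node of $S\setminus S'$ lies at some height $j\in\{1,\dots,L\}$ in a constraint tree.

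Call a tree of $(C,a)$ *blocked* if $a_i\ne\alpha_i$ for some set variable $i$ of $C$. Then Eq. (8) applies to all its ports. A node at height $j$ reaches, in expectation, $j$ internal nodes and one port. It does so independently of which ports $S'$ reaches. In a blocked tree, therefore,

$$g(u)\le j+D(1-L/D)\le D .$$

In an unblocked tree, $g(u)\le D+j$. The total excess over $D$ of the seeds in such a tree is at most $\sum_{j=1}^Ljb^{L-j}\le2b^L$. There are two kinds of unblocked trees.

- The constraint $C$ has an unset variable. There are at most $(r+1)Q\Delta_0$ such trees, with total excess at most $2K\Delta_0$.
- All variables of $C$ are set and $a=\alpha|_C$. Then $\alpha$ satisfies $C$. There are at most $\delta MQ$ such trees, with total excess at most $2\delta b^LQM\le2QM$.

Substituting these bounds and Eq. (7) into Eq. (6), we get

$$\sigma(S)\le D|S|+\psi^*\Delta-(4L-2)K\Delta_0+2QM\le B+2QM.\qquad\square$$

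### 5.3 The hardness bound

**Theorem 3:** Fix an integer $b\ge2$ and any $\mu_0>b$. It is NP-hard to find a set $S$ of at most $k$ seeds with

$$\sigma(S)\ge\mathrm{OPT}-k\big(\log_b\mu-6\log_b\log_b\mu\big),\tag{9}$$

even on acyclic networks that satisfy (Out) strictly, have cap $1/b$, and have $\mu\ge\mu_0$.

*Proof:* We have $k\le QM+4WrM\le(1+1/r)QM$. Since $L\le r$, the gap between Lemmas 2 and 3 is

$$(L-4)QM>k(L-5).$$

Scale the probabilities as in Remark 1. The scaled network has $D-1\le\mu\le2D$. Because $r=O_b(L)$,

$$L\le\log_b\mu\le L+5\log_bL+O_b(1).$$

For sufficiently large fixed $r$, it follows that $\mu\ge\mu_0$ and that the loss allowed by Eq. (9) is at most $k(L-6)$.

Let $S$ satisfy Eq. (9) in the scaled network. In the unscaled network, its loss is at most $k(L-6)+1\le k(L-5)$. Its unscaled spread thus exceeds $B+2QM$ in the Yes case, and does not in the No case.

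This spread can be computed exactly in polynomial time. Each port is fed by independent trees of constant size, so the probability that it stays inactive is an explicit product. All other activation probabilities follow by recursion down the trees. Hence $S$ decides the problem of Fact 1. □

## 6 Discussions on the Bounds

Two questions remain:

1) Can (In) replace (Out) in Theorem 2?
2) Do the algorithms of [3] already have a ratio tending to 1?

Both answers are negative.

### 6.1 The incoming condition

**Theorem 4:** Fix $q\in(0,1)$, $\epsilon>0$ and $\mu_0$. It is NP-hard to find at most $k$ seeds with spread at least $(1-1/e+\epsilon)\,\mathrm{OPT}$, even on acyclic networks that satisfy (In) strictly, have cap $q$, and have $\mu\ge\mu_0$.

*Proof:* We reduce from choosing $k$ of $m$ sets to cover the most elements. This problem is NP-hard to approximate within any constant above $1-1/e$ [2]. By adding empty sets, we may take $m$ as large as needed. All limits below are as $m\to\infty$.

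Put $H=m^2$ and $J=H^4$. Create one node per set and $H^3$ gadgets per element. A gadget has a hub $z$, layers $V_1,\dots,V_H$ of $J$ nodes each, and $mJH^3$ sinks. With $V_0=\{z\}$, its edges are as follows.

- Each set containing the element points to every node of $V_H$, with probability $1/m$.
- Each node of $V_j$ points to every node of $V_{j-1}$, with probability $1/J$.
- The hub points to every sink, with probability $1/m$.

The network is acyclic, satisfies (In), and has cap $q$ for large $m$.

Let $X_j$ count the nodes of $V_j$ that have a live path to $z$. Given $X_{j-1}=x$, the variable $X_j$ is binomial with parameters $J$ and $1-(1-1/J)^x\le x/J$. Its mean is within $x^2/(2J)$ of $x$. By the standard Poisson approximation bound, its law is within $2x^2/J$ of $\mathrm{Poisson}(x)$ in total variation.

Let $(Y_j)$ be a branching process with $\mathrm{Poisson}(1)$ offspring and $Y_0=1$. Since $\mathbb EY_j^2=j+1$, the two processes can be coupled to agree through step $H$, except with probability $2H^2/J=2/H^2$.

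By the theorems of Kolmogorov and Yaglom [10], $\mathbb P(Y_H>0)\sim2/H$, and $2Y_H/H$ conditioned on $Y_H>0$ converges in law to a unit exponential. In particular, $Y_H/m\to\infty$ in probability on survival. So if $a\ge1$ seeded sets contain the element, they activate the hub with probability

$$\mathbb E\big[1-(1-1/m)^{aX_H}\big]=(2+o(1))/H,$$

uniformly in $a$.

The seeded sets therefore activate $(2+o(1))JH^2$ nodes in expectation in each gadget of a covered element, and none in the other gadgets. The set nodes themselves, and all seeds placed inside gadgets, add at most $3mJH^3=o(JH^5)$. If the set nodes in $S$ cover $\mathrm{cov}(S)$ elements, then

$$\sigma(S)=2JH^5\big((1+o(1))\,\mathrm{cov}(S)+o(1)\big),$$

uniformly over $|S|\le k$. Thus approximation ratios transfer up to $o(1)$, and $\mu\to\infty$. Remark 1 makes (In) strict. □

### 6.2 UBLF and UBound

With exact spread evaluations, UBLF returns a greedy solution. UBound returns the $k$ nodes with the largest entries of $\sum_{j\ge0}P^j\mathbf 1$.

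**Proposition 3:** For every integer $b\ge2$ and every $\mu_0$, there is an instance that satisfies (Out) strictly, has cap $1/b$ and has $\mu\ge\mu_0$, on which greedy selection and UBound both obtain less than $0.99\,\mathrm{OPT}$.

*Proof:* Fix a positive multiple $D\ge\mu_0$ of 4. Let $W\to\infty$, and put $k=\lceil2W\ln2\rceil$. Create $W$ ports of spread $D$, and $k$ trees of each of two types.

- Type A has height $D-1$, and each leaf points to every port with probability $1/W$.
- Type B has height $5D/4-1$, and each leaf points to every port with probability $1/(2W)$.

Suppose that $i$ roots of type A and $j$ roots of type B are seeded, with $i+j\le k$. A given port stays inactive with probability $f=e^{-(i+j/2)/W}+o(1)$. A new root of type A gains $D(1+f)+o(1)$, and a new root of type B gains $D(5/4+f/2)+o(1)$.

A non-root node of one of these trees has fewer levels below it. It newly activates a port only if all other trees miss that port, which independently has probability $f+o(1)$. Its gain is therefore at least $1-o(1)$ below that of a new root of the same type. All remaining nodes gain at most $D$.

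Greedy thus selects only roots. It takes type A while $f>1/2+o(1)$, and type B once $f<1/2-o(1)$. It ends with $(\ln2+o(1))W$ roots of each type. UBound selects the roots of type A, whose score $2D$ exceeds every other score by at least 1. After division by $DW$, the spreads converge to

$$\text{greedy: }\ \tfrac94\ln2+1-2^{-3/2}<2.207,\qquad\text{UBound: }\ 2\ln2+\tfrac34<2.137.$$

The roots of type B give $\tfrac52\ln2+\tfrac12>2.232$. Scaling as in Remark 1 changes all gains and scores by $o(1)$. □

## 7 Related Work

Earlier work falls into two groups.

First, several papers bound the spread of a given seed set. Zhou et al. [3] proved the series bound from which we started. Lemonnier et al. [11] obtained spectral bounds using positive correlation, and Abbe et al. [12] used nonbacktracking walks. Eq. (2) differs in that its last term is concave and, under (Out), is nearly attained by a feasible seed set. This is what turns an upper bound into an approximation guarantee.

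Second, the ratio $1-1/e$ has been improved on special instances. Khanna and Lucier [13] gained a small constant on undirected IC networks, where the problem remains APX-hard [14]. Liu and Tao [15] gave an exact algorithm on out-arborescences and an approximation scheme on in-arborescences. Sviridenko et al. [16] achieved $1-c/e-\epsilon$ for monotone submodular functions of curvature $c$. This does not yield Theorem 2, since Example 1 already has $c\ge1-1/D$. We know of no earlier published guarantee tending to 1 on general networks with (Out) and a fixed cap, nor of an additive threshold for this class.

The closest idea is due to Badanidiyuru et al. [5]. In their work on adaptive seeding, they showed that convex programming optimizes coverage almost exactly when each chosen element appears with vanishing probability. Our seeds are active with certainty and our cap is fixed. We obtain the small probabilities from paths of length $t$, and Theorem 3 shows that the resulting cost of $t$ nodes per seed is essentially unavoidable.

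The concavity of Poisson rounding was exploited by Dughmi et al. [4], and Karimi et al. [17] applied concave relaxations to influence maximization at the ratio $1-1/e$. Creating one object for each accepting assignment of a constraint follows Feige et al. [18].

## 8 Conclusion

The two convergence conditions of the matrix bound lead to different optimization problems. Under the incoming condition, the approximation threshold stays at $1-1/e$. Under the outgoing condition with cap $1/b$, the optimal polynomial-time loss per seed is $\log_b\mu$, up to $O(\log\log\mu)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Our results are theoretical, and we have not optimized the running time of Algorithm 1. It remains open whether the $\log\log\mu$ term can be removed, and what the sharp constant is when $1/q$ is not an integer.
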